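# Lower bounds for loose Benders decomposition in two-stage mixed-integer recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The loose Benders decomposition algorithm LBDA(α) of Van der Laan and Romeijnders has an optimality gap of at most an unspecified multiple of the total variation $V$ of the underlying density. We determine how far this guarantee can be improved, assuming continuous first-stage decisions, complete recourse, an integer recourse matrix, large samples, and an initial lower bound taken from the LP-relaxation. For every second stage and density, the worst-case gap of LBDA(α) over all first stages is at least that of the LP-relaxation, which is itself $O(V)$. For totally unimodular models with $m$ rows and dual prices in $[0,1]$, the worst-case gap is asymptotically $mV/16$ for large $m$ and small $V$, and of order $\sqrt m\,V$ if the random variables are independent. Solving the α-approximation exactly gives at most $V/4$. These lower bounds hold for all α at once, on instances where both the LP-relaxation and the α-approximation yield the true optimum. For small $V$, a gap of order $mV$ is unavoidable for any method that learns the integrality restrictions only through loose cuts.

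## 1 Introduction

We study the mixed-integer recourse (MIR) model

$$\eta^*:=\min_{x\in X}\{cx+Q(Tx)\},\qquad Q(z):=\mathbb E[v(\omega-z)],\quad z\in\mathbb R^m,\tag{1}$$

with second-stage value function

$$v(s):=\min\{qy:\ Wy=s,\ y\in Y\},\qquad Y=\mathbb Z_+^{p}\times\mathbb R_+^{n-p}.$$

We call $(c,T,X)$ the *first stage* and $(q,W,Y)$ the *second stage*. The *gap* of $x\in X$ is $cx+Q(Tx)-\eta^*$.

Since $Q$ is usually non-convex, Van der Laan and Romeijnders [2018, 2021] replace it by a convex function $\tilde Q_\alpha$, the generalized α-approximation. Tight cuts for $\tilde Q_\alpha$ require a maximum over exponentially many bases. Their algorithm LBDA(α) uses only the basis that is optimal in the LP-relaxation, which gives a *loose* cut. For large samples, they prove that its gap exceeds the stopping tolerance by at most $CV$, where

$$V:=\sum_{i=1}^m\tau_i,\qquad \tau_i:=\mathbb E\big[|\Delta|f_i(\cdot\,|\,\omega_{-i})\big],$$

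and $|\Delta|f_i(\cdot\,|\,\omega_{-i})$ is the total variation of the conditional density of $\omega_i$.

The constant $C$ is not quantified, and the 2018 report asks for a sharp, computable bound. Its experiments suggest that loose cuts do about as well as tight cuts, and better than the LP-relaxation. We show that neither is true in the worst case. Under the assumptions listed below, our contributions are the following.

- For every second stage and density, a bound on the gap of LBDA(α) that holds for all first stages also holds for the solution of the LP-relaxation. That solution has gap $O(V)$ (Theorem 1).
- For totally unimodular (TU) integer recourse models, we give computable bounds for LBDA(α) and matching examples (Theorems 2 and 3, Table 1).
- The order $mV$ persists for every method that accesses the integrality restrictions only through loose cuts (Theorem 4).
- Without total unimodularity, the loss relative to tight cuts is unbounded already for $m=1$ (Proposition 1).

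**Table 1.** Worst-case gaps for TU models with dual prices in $[0,1]$, zero tolerance, and large samples. The $o(1)$ terms vanish if $m\to\infty$ and the entry divided by $m$ tends to zero.

| Components of $\omega$ | Tight cuts (known) | LBDA(α), upper bound | LBDA(α), lower bound |
|---|---|---|---|
| Arbitrary | $\le V/4$ | $(m+4)V/16$ | $(1-o(1))\,mV/16$ |
| Independent | $\le V/4$ | $(\sqrt m/6+5/16)V$ | $(1-o(1))\sqrt m\,V/16$ |
| Independent normal, equal variances | $\le V/4$ | $(\sqrt m+4)V/16$ | $(1-o(1))\sqrt m\,V/16$ |

Section 2 collects the known results that we need. Section 3 treats general MIR models and Section 4 treats TU models. Section 5 proves the inequality behind the independent case, and Section 6 lists open questions.

The following assumptions are in force everywhere. In (A4), $L$ is the initial lower bound of LBDA(α), $\varepsilon\ge0$ is its tolerance, and $F^S$ is the sampled recourse function of the LP-relaxation.

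(A1) $X$ is a non-empty polytope.

(A2) $W$ is integer and $v$ is finite on $\mathbb R^m$.

(A3) $\omega$ has a finite mean and a density $f$ with $V<\infty$.

(A4) $L+\varepsilon\le F^S(Tx)$ for all $x\in X$. For example, $L=-\varepsilon$ suffices if $q\ge 0$.

## 2 Literature review on α-approximations and loose optimality cuts

The α-approximations go back to Van der Vlerk [1995, 2004]. Romeijnders et al. [2016b] show that the shifted LP-relaxation has the best possible worst-case error bound for TU models. Van Beesten and Romeijnders [2022] make the dependence of the general bounds on $q$ explicit, and Kryeziu [2026] finds sharp constants for bounds based on centered residuals. These results concern the distance between $Q$ and a convex function. We know of no earlier lower bound, or computable upper bound, on the gap of LBDA(α).

### 2.1 Generalized α-approximations

Let $v_{\rm LP}$ be the LP-relaxation of $v$, and let $\lambda(s)$ be an optimal dual solution of $v_{\rm LP}(s)$. It is unique for almost every $s$. Thus $F(z):=\mathbb E[v_{\rm LP}(\omega-z)]$ is convex and differentiable, with $\nabla F(z)=-\mathbb E[\lambda(\omega-z)]$. The LP-relaxation of (1) is obtained by replacing $Q$ by $F$. Gradients and dual solutions are row vectors, and $e$ is the all-one column vector.

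The Gomory relaxation for a dual feasible basis $B^k$ drops the sign restrictions on the basic variables. We write its value as $\lambda^ks+\psi^k(s)$, where $\lambda^k:=q_{B^k}(B^k)^{-1}$.

**Lemma 1** (Romeijnders et al. [2016a, Theorem 2.9]; Blair and Jeroslow [1979]). *There are dual feasible bases $B^1,\dots,B^K$ and constants $d_k$ and $R$ with the following properties.*

1. *The cones $\Lambda^k:=B^k\mathbb R^m_+$ cover $\mathbb R^m$ and have disjoint interiors.*
2. *Each $\psi^k$ is non-negative, bounded, and periodic with respect to $B^k\mathbb Z^m$.*
3. *$v(s)\ge\lambda^ks+\psi^k(s)$, with equality if $s\in\Lambda^k$ has distance at least $d_k$ to the boundary of $\Lambda^k$.*
4. *$0\le v-v_{\rm LP}\le R$.*

For $\alpha\in\mathbb R^m$, the generalized α-approximation is

$$\tilde Q_\alpha(z):=\mathbb E\Big[\max_k\{\lambda^k(\omega-z)+\psi^k(\omega-\alpha)\}\Big].$$

Shifting one coordinate at a time gives $\|f(\cdot-h)-f\|_1\le\|h\|_\infty V$. Hence, for measurable $g$ with values in $[0,M]$,

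$$|\mathbb E[g(\omega+h)]-\mathbb E[g(\omega)]|\le\tfrac12M\|h\|_\infty V.\tag{2}$$

### 2.2 TU integer recourse models

By a *TU model* we mean one with $v(s)=\min\{qy: Wy\ge s,\ y\in\mathbb Z^n_+\}$ and $W$ totally unimodular, where $q$ is scaled so that $\{\lambda\ge0:\lambda W\le q\}\subseteq[0,1]^m$. In this case $v(s)=v_{\rm LP}(\lceil s\rceil)$ and $\psi^k(s)=\lambda^k(\lceil s\rceil-s)$. The bounds of Romeijnders et al. [2016b], restated in Van der Laan and Romeijnders [2018, Theorem 2], imply that for all $z$ and $\alpha$,

$$|Q(z)-\tilde Q_\alpha(z)|\le V/8,\qquad |Q(z)-F(z-e/2)|\le V/16.\tag{3}$$

In particular, an exact solution of the α-approximation has gap at most $V/4$.

### 2.3 Loose Benders decomposition

Let $\omega^1,\dots,\omega^S$ be an i.i.d. sample, and let $F^S$ and $\tilde Q^S_\alpha$ be the sample averages corresponding to $F$ and $\tilde Q_\alpha$. The loose cut at $\bar z$ is

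$$\ell^S_{\bar z}(z):=\frac1S\sum_{j=1}^S\big[\lambda^{k_j}(\omega^j-z)+\psi^{k_j}(\omega^j-\alpha)\big]\le\tilde Q^S_\alpha(z),$$

where $k_j$ indexes an optimal basis of $v_{\rm LP}(\omega^j-\bar z)$. We write $\ell_{\bar z}$ for its expectation. By construction,

$$\nabla\ell^S_{\bar z}\in\partial F^S(\bar z),\qquad \ell^S_{\bar z}(\bar z)\ge F^S(\bar z).\tag{4}$$

In each iteration, LBDA(α) minimizes $cx+\theta$ subject to $x\in X$, $\theta\ge L$, and $\theta\ge\ell(Tx)$ for all cuts $\ell$ found so far. It returns $x$ if $\theta\ge\ell^S_{Tx}(Tx)-\varepsilon$, and otherwise adds the cut $\ell^S_{Tx}$. It terminates because there are finitely many cuts. Below, "eventually" means with probability 1 for all sufficiently large $S$.

## 3 Lower bounds for general mixed-integer recourse models

### 3.1 Comparison with the LP-relaxation

Fix a second stage and a density, and define

$$G:=\sup_{z,z'\in\mathbb R^m}\{Q(z)+\nabla F(z)(z'-z)-Q(z')\}.\tag{5}$$

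The next theorem identifies $G$ as the worst-case gap of the LP-relaxation, and shows that LBDA(α) cannot improve on it.

**Theorem 1.**

*(i) For every first stage, each optimal solution of the LP-relaxation has gap at most $G$.*

*(ii) For every $\gamma<G$, there is a first stage whose LP-relaxation has a unique optimal solution, with gap larger than $\gamma$. Eventually, LBDA(α) returns this solution for all $\alpha$ and $\varepsilon$.*

*(iii) $G\le CV$, where $C$ depends only on the second stage.*

*Proof.* (i) Let $x$ solve the LP-relaxation, let $x'\in X$, and put $z=Tx$ and $z'=Tx'$. First-order optimality gives $c(x-x')\le\nabla F(z)(z'-z)$. Hence $cx+Q(z)-cx'-Q(z')\le G$.

(ii) Choose $z$, $z'$ and $\delta>0$ such that the expression in (5) exceeds $\gamma+\delta$. Let $X=\{(1-t,t):0\le t\le1\}$, let $T$ have columns $z$ and $z'$, and let $c=(0,c_2)$ with $c_2=\delta-\nabla F(z)(z'-z)$. Write $z_t=z+t(z'-z)$.

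The convex function $c_2t+F(z_t)$ has derivative $\delta$ at $t=0$, so $t=0$ is the unique solution of the LP-relaxation. Its gap is at least $Q(z)-c_2-Q(z')>\gamma$.

By the strong law of large numbers, eventually $c_2t+F^S(z_t)$ has a positive derivative at $0$. Then all its subgradients on $[0,1]$ are positive. By (4), $c_2t+\ell(z_t)$ is therefore strictly increasing for every cut $\ell$ that the algorithm can generate, whatever $\alpha$ is.

Suppose that the algorithm stops at $(t,\theta)$ with $t>0$. Then $\theta=L$ and $c_2\le0$, since otherwise decreasing $t$ would improve the master objective. The stopping rule, (4) and (A4) give $F^S(z_t)\le L+\varepsilon\le F^S(z_0)$. This contradicts the strict increase of $c_2t+F^S(z_t)$.

(iii) Fix $z,z'$ and put $s=\omega-z$, $h=z-z'$, and $g=v-v_{\rm LP}$. Let $P_k:=B^k(Ne+[0,1)^m)$, with $N$ so large that equality holds in Lemma 1(3) on $P_k+\Lambda^k$. Choose $h_k\in P_k$ congruent to $h$ modulo $B^k\mathbb Z^m$. For $s\in\Lambda^k$,

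$$v(s)+\lambda^kh-v(s+h)\le g(s)-\psi^k(s+h)=g(s)-g(s+h_k).$$

Thus the expression in (5) is at most $\sum_k\mathbb E[(g(s)-g(s+h_k))\mathbf 1_{\Lambda^k}(s)]$. Put $g_k:=g\mathbf 1_{h_k+\Lambda^k}$. Since $h_k+\Lambda^k\subseteq\Lambda^k$, the $k$-th term is at most

$$\mathbb E[g_k(s)-g_k(s+h_k)]+R\,\mathbb E[\mathbf 1_{\Lambda^k}(s)-\mathbf 1_{\Lambda^k}(s-h_k)]\le R\|h_k\|_\infty V,$$

by (2). The sets $P_k$ are bounded and depend only on the second stage. ∎

The proof of (ii) uses no property of the cuts other than (4). It therefore also applies to the strengthened Benders cuts of Zou et al. [2019].

### 3.2 An unbounded loss with a single row

**Proposition 1.** *Let $D\ge3$ be odd, $W=(2,-2,D,-1)$, $q=(2,0,D,D)$, and $Y=\mathbb Z^3_+\times\mathbb R_+$. For every density, first stage, and $\alpha$, an exact solution of the generalized α-approximation has gap at most $8DV$. However, if $\omega$ is uniform on $[0,N]$ with $N\ge D$, then $G\ge(D^2-1)V/8$.*

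By Theorem 1(ii), the worst-case gaps for loose and tight cuts thus differ by a factor at least of order $D$, which is exponential in the encoding length of the second stage.

*Proof.* Let $\chi(n)=D$ for odd $n$ and $\chi(n)=0$ for even $n$. The cheapest solution of $2y_1-2y_2+Dy_3=n$ costs $\max\{n,\chi(n)\}\in[n^+,n^++D]$. Since $y_4=n-s$ costs $D$ per unit, $n=\lceil s\rceil$ is optimal in $v(s)$.

We have $v_{\rm LP}(s)=s^+$. The dual solutions $1$ and $0$ have the 2-periodic functions

$$\psi^1(s)=(D+1)(\lceil s\rceil-s),\qquad \psi^0(s)=\chi(\lceil s\rceil)+D(\lceil s\rceil-s),$$

and so $v(s)=\max\{s+\psi^1(s),\psi^0(s)\}$.

Define $r(s,b):=\max\{s+\psi^1(b),\psi^0(b)\}-s^+$. Then $0\le r\le2D$ and $|\partial_sr|\le\mathbf 1_{[-1,D]}(s)$. Put $s=\omega-z$, and let $a\in[0,2)$ be congruent to $z-\alpha$ modulo 2. Then

$$\tilde Q_\alpha(z)-Q(z)=\mathbb E[r(s,s+a)-r(s+a,s+a)]+\mathbb E[r(s+a,s+a)-r(s,s)].$$

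In absolute value, the first term is at most $(D+1)V$ because $f\le V/2$, and the second is at most $2DV$ by (2). Hence $\|Q-\tilde Q_\alpha\|_\infty\le4DV$, which gives the first claim.

For the second claim, take $z=0$ and $z'=-(D+1)$ in (5). Since $\nabla F(0)=-1$ and $V=2/N$,

$$G\ge\mathbb E[v(\omega)+D+1-v(\omega+D+1)]=\frac1N\sum_{\substack{1\le n\le D\\ n\text{ odd}}}(D-n)=\frac{(D^2-1)V}{8}.\qquad∎$$

## 4 Sharp bounds for TU integer recourse models

### 4.1 A computable performance guarantee

By (3), $Q$ is close to $F(\cdot-e/2)$. The loose cut at $\bar z$ is close to a tangent of this function, but the point of tangency is $\bar z+e/2$ instead of $\bar z$.

**Lemma 2.** *In a TU model, for all $\alpha$, $\bar z$ and $z$,*

$$\big|\ell_{\bar z}(z)-F(\bar z)-\nabla F(\bar z)(z-e/2-\bar z)\big|\le V/16.$$

*Proof.* Let $u_i(t):=\lceil t-\alpha_i\rceil-(t-\alpha_i)$. The difference to be bounded equals

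$$\sum_{i=1}^m\mathbb E\big[\lambda_i(\omega-\bar z)\,(u_i(\omega_i)-\tfrac12)\big].$$

Condition on $\omega_{-i}$. By convexity of $v_{\rm LP}$, the function $\lambda_i$ is non-decreasing in $\omega_i$, with values in $[0,1]$. It is thus a mixture of indicators of half-lines $J$, possibly empty or equal to $\mathbb R$.

A primitive of $\mathbf 1_J\,(u_i-\frac12)$ takes values in an interval of length $1/8$, so it can be chosen bounded by $1/16$ in absolute value. Integration by parts bounds the conditional expectation by $|\Delta|f_i(\cdot|\omega_{-i})/16$. Now take expectations and sum over $i$. ∎

The cost of using the wrong point of tangency is

$$\beta:=\sup_z\big\{F(z-e/2)-F(z)+\nabla F(z)e/2\big\}.$$

To bound $\beta$ for independent components we need the following inequality, which is proved in Section 5.

**Lemma 3.** *Let $\varphi:\mathbb R^m\to\mathbb R$ be smooth and convex, with bounded second derivatives and $0\le\partial_i\varphi\le1$ for all $i$. If the components of $\omega$ are independent, then*

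$$\sum_{i,j}\mathbb E[\partial_i\partial_j\varphi(\omega)]\le\Big(\frac12+\frac43\sqrt m\Big)V.$$

**Theorem 2.** *In a TU model, $|G-\beta|\le V/8$. For every first stage and $\alpha$, with probability 1, the limit superior of the gap of LBDA(α) as $S\to\infty$ is at most $\varepsilon+\beta+V/4$. Moreover:*

*(i) $\beta\le\min\{mV/16,\ m/2\}$;*

*(ii) $\beta\le\sqrt m\,V/16$ if the components of $\omega$ are independent and normal with equal variances;*

*(iii) $\beta\le(\sqrt m/6+1/16)V$ if the components of $\omega$ are independent.*

Together with Theorem 1, this determines the worst case over first stages for each individual TU second stage and density. For both the LP-relaxation and LBDA(α) with $\varepsilon=0$, it lies between $\beta-V/8$ and $\beta+V/4$.

*Proof.* By (3), replacing $Q$ by $F(\cdot-e/2)$ changes (5) by at most $V/8$. After this replacement, convexity shows that $z'=z+e/2$ is a maximizer, and the supremum equals $\beta$.

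Let $\tilde x$ be the output of LBDA(α), put $\tilde z=T\tilde x$, and let $x\in X$. The cuts and $L$ are lower bounds for $\tilde Q^S_\alpha$ on $TX$, so the stopping rule gives

$$c\tilde x+\ell^S_{\tilde z}(\tilde z)\le\varepsilon+cx+\tilde Q^S_\alpha(Tx).\tag{6}$$

Each summand of $\ell^S_z(z)$ is at least its minimum over all optimal dual solutions. At any given $z$, this minimum is continuous in $z$ for almost every $\omega$. It is also dominated on $TX$ by an integrable function. Under these two conditions, sample averages converge uniformly on compact sets with probability 1 [Shapiro et al., 2009, Theorem 7.48]. The same applies to $\tilde Q^S_\alpha$.

We may thus drop the superscripts $S$ in (6), at the cost of a term that vanishes as $S\to\infty$. By Lemma 2 and (3),

$$\ell_{\tilde z}(\tilde z)\ge F(\tilde z-e/2)-\beta-V/16\ge Q(\tilde z)-\beta-V/8.$$

Since also $\tilde Q_\alpha\le Q+V/8$, the bound on the gap follows.

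To bound $\beta$, fix $z$ and put $\pi(t):=\mathbb E[\lambda(\omega-z+te)\,e]$. The expression defining $\beta$ equals $\int_0^{1/2}(\pi(t)-\pi(0))\,dt$. This is at most $m/2$, because $\lambda e\in[0,m]$. It is at most $\kappa/8$ if $\pi$ is $\kappa$-Lipschitz.

By (2) we may take $\kappa=mV/2$, proving (i). In case (ii), with standard deviation $\sigma$, we have $V=m\sqrt{2/\pi}/\sigma$ and

$$\|f(\cdot-te)-f\|_1\le|t|\,\sigma^{-2}\,\mathbb E\Big|\sum_i(\omega_i-\mathbb E\omega_i)\Big|=|t|V/\sqrt m.$$

So we may take $\kappa=\sqrt m\,V/2$. For (iii), apply Lemma 3 to translates of mollifications of $v_{\rm LP}$. Their gradients converge boundedly almost everywhere, so we may take $\kappa=(\frac12+\frac43\sqrt m)V$. ∎

### 4.2 Matching lower bounds for LBDA(α)

Our examples use the following *pooling model*. There are $m$ sites on a line. Whole units can be bought at site 1 at unit cost, and moved between neighbouring sites for free. Thus $W$ has the unit vector $e_1$ as a column, with cost 1, and the columns $\pm(e_i-e_{i+1})$, with cost 0. This matrix is TU, the dual vertices are $0$ and $e^\top$, and

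$$v(s)=\Big(\sum_i\lceil s_i\rceil\Big)^+,\qquad v_{\rm LP}(s)=\Big(\sum_is_i\Big)^+.$$

We only use points $z=te_1$, and regard all functions as functions of $t$. Put $\xi:=\sum_i\omega_i$ and $d:=m/2$. Then $F(t)=\mathbb E(\xi-t)^+$, and (3) and Lemma 2 become

$$|Q(t)-F(t-d)|\le V/16,\qquad|\ell_{\bar t}(t)-F(\bar t)-F'(\bar t)(t-d-\bar t)|\le V/16.\tag{7}$$

**Example 1.** Let $m\ge2$ and $\rho>0$. Let $\xi$ be uniform on an interval of length $1/\rho$, and let $\omega_2,\dots,\omega_m$ be uniform on $[0,(m-1)/\rho]$, all independent. Set $\omega_1=\xi-\sum_{i\ge2}\omega_i$. Then $\omega$ is uniform on a parallelepiped. The two facets on which $\xi$ is constant contribute $2\rho$ to every $\tau_i$. For $i\ge2$, the two facets on which $\omega_i$ is constant contribute a further $2\rho/(m-1)$ to $\tau_i$. Hence $V=2(m+1)\rho$. ◇

**Theorem 3.** *For every $\delta\in(0,1/4)$ there are $m_0$ and $\gamma\in(0,1]$ such that the following holds for the pooling model with $m\ge m_0$. Suppose that either*

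*(a) $\omega$ is as in Example 1, with $\mathbb E\xi=0$ and $V\le\gamma$, or*

*(b) the components of $\omega$ are independent $\mathcal N(0,\sigma^2)$, with $\sigma\ge\sqrt m/\gamma$.*

*Then there is a first stage with two variables for which problem (1), its LP-relaxation, and all its α-approximations have the same unique optimal solution. Nevertheless, eventually, for all $\alpha$ and $\varepsilon$, LBDA(α) has gap at least $(1-4\delta)mV/16$ in case (a) and at least $(1-4\delta)\sqrt m\,V/16$ in case (b).*

*Proof.* Let $\rho$ be the density of $\xi$ at $0$. Then $V=2(m+1)\rho$ in case (a), and $V=2m^{3/2}\rho$ in case (b). In both cases $\rho d\le\gamma$. We fix $\delta$ and use $o(\cdot)$ for $m\to\infty$ and $\rho d\to0$. All estimates are uniform in $\alpha$.

We have $V=o(\rho d^2)$ and $\tau_1=o(\rho d)$. Uniformly for $|t|\le2d$,

$$F'(t)=-\tfrac12+\rho t+o(\rho d),\qquad F(t)=F(0)-\tfrac12t+\tfrac12\rho t^2+o(\rho d^2).\tag{8}$$

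Put $t_1=(1+2\delta)d$ and $t_2=(2-\delta)d$. The first stage has a cheap and an expensive supplier:

$$X=[0,t_1]\times[0,t_2-t_1],\qquad Tx=(x_1+x_2)e_1,\qquad c=\big(\tfrac14,\ \tfrac12-\delta\rho d\big).$$

*Step 1: the common optimal solution is $(t_1,0)$.* Since $c_1<c_2$, it suffices to show that $F$, $\tilde Q_\alpha$ and $Q$ have slopes below $-c_1$ on $(0,t_1)$ and above $-c_2$ on $(t_1,t_2)$. For $F$ this follows from (8).

For the other two functions, let $n=\lceil\delta d/2\rceil$. By (3), both are within $3V/16$ of $F(\cdot-d)$. Their difference quotients over $[t_1-n,t_1]$ are therefore at least

$$F'(t_1-n-d)-\frac{3V}{8n}=-c_2+\tfrac12\delta\rho d+o(\rho d).\tag{9}$$

By convexity, the slopes of $\tilde Q_\alpha$ on $(t_1,t_2)$ exceed $-c_2$. Moreover, $\tilde Q_\alpha(t)=\mathbb E(\xi+\sum_iu_i(\omega_i)-t)^+$, with $u_i\ge0$ as in Lemma 2. So its slopes on $(0,t_1)$ are at most $-\mathbb P(\xi>t_1)=-\frac12+o(1)$.

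For $Q$, let $\zeta:=\omega_1+\sum_{i\ge2}\lceil\omega_i\rceil\ge\xi$, so that

$$Q(t)=\mathbb E\lceil\zeta-t\rceil^+=\sum_{j\ge0}\mathbb P(\zeta>t+j).$$

The density $g$ of $\zeta$ is a mixture of translated conditional densities of $\omega_1$, so its total variation is at most $\tau_1$. Hence $Q$ is locally absolutely continuous, and $Q'(t)=-\sum_{j\ge0}g(t+j)$ is within $\tau_1$ of $-\mathbb P(\zeta>t)$ for almost every $t$.

On $(0,t_1)$ this gives $Q'\le-\frac12+o(1)$. The difference quotient of $Q$ over $[t_1-n,t_1]$ equals $-\frac1n\sum_{j=1}^n\mathbb P(\zeta>t_1-j)$, which is at most $-\mathbb P(\zeta>t)$ for $t\ge t_1$. By (9) and $\tau_1=o(\rho d)$, we obtain $Q'>-c_2$ on $(t_1,t_2)$.

*Step 2: LBDA(α) returns $(t_1,t_2-t_1)$.* By (7) and (8),

$$\ell_0(t_2)-\ell_{t_2}(t_2)=\rho t_2(d-t_2/2)+o(\rho d^2)\ge\tfrac12\delta\rho d^2.\tag{10}$$

For $\alpha_i\in[0,1)$, we have $u_i(\omega_i)=\alpha_i-\{\omega_i\}+\mathbf 1[\{\omega_i\}>\alpha_i]$, where braces denote the fractional part. By the Glivenko–Cantelli theorem, the sampled cuts at $0$ and $t_2$ thus converge uniformly in $\alpha$. So eventually, for all $\alpha$, the slope of $\ell^S_0$ is below $-c_2$ and $\ell^S_0(t_2)>\ell^S_{t_2}(t_2)$.

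The first iterate is $x=0$, with $\theta=L$. The algorithm continues, because

$$\ell_0^S(0)\ge F^S(0)>F^S(t_2)\ge L+\varepsilon.$$

The new cut exceeds $L$ on $[0,t_2]$, since it is decreasing and $\ell^S_0(t_2)>\ell^S_{t_2}(t_2)\ge F^S(t_2)$. As its slope is below $-c_2$, the second iterate is $(t_1,t_2-t_1)$, with $\theta=\ell^S_0(t_2)$. This iterate satisfies the stopping rule.

*Step 3: the gap.* By (7) and (8), the gap equals

$$c_2(t_2-t_1)+Q(t_2)-Q(t_1)=\big((1-3\delta)(1-\delta)+o(1)\big)\frac{\rho d^2}2.$$

Here $(1-3\delta)(1-\delta)>1-4\delta$. Finally, $\rho d^2/2$ equals $m^2V/(16(m+1))$ in case (a) and $\sqrt m\,V/16$ in case (b). ∎

All values of $\alpha$ produce the same output here. Selecting the best of many runs, as in the experiments of Van der Laan and Romeijnders [2018], therefore does not help.

For fixed $\sigma$, the gap per row need not even be small.

**Corollary 1.** *There are $\sigma_0,m_0,\kappa_0>0$ such that, for all $\sigma\ge\sigma_0$ and $m\ge m_0$, some TU model with $m$ independent $\mathcal N(0,\sigma^2)$ components has the following properties. Its LP-relaxation and all its α-approximations yield the true optimum, but eventually LBDA(α) has gap at least $\kappa_0\min\{m,m^{3/2}/\sigma\}$ for all $\alpha$.*

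*Proof.* Use Theorem 3 with $\delta=1/8$, and put $k=\min\{m,\lfloor\gamma^2\sigma^2\rfloor\}$. For $\sigma_0$ large, $k\ge m_0$. Take $r=\lfloor m/k\rfloor$ copies of the instance with $k$ rows. Let each copy receive the same amount $x_1+x_2$, and multiply $c$ by $r$. Cover each remaining row by a unit column of cost zero.

The estimates in Steps 1–3 hold for each copy and can be added. The gap is thus at least $rk^{3/2}\sqrt{2/\pi}/(32\sigma)$. Since $rk\ge m/2$, the claim follows. ∎

By Theorem 2, this order is optimal for $\varepsilon=0$.

### 4.3 A lower bound for all methods based on loose cuts

One might hope to avoid these losses by using multiple cuts, regularization, or a different stopping rule. The next definition covers all such variants.

**Definition 1.** A *loose-cut method* is a possibly randomized rule that selects $x\in X$. It knows $c,T,X,q,W,f$ and the sample. Its only information about $Y$ consists of the functions $\psi^k$ of the bases that are optimal for $v_{\rm LP}(\omega^j-Tx')$ for some $j\le S$ and $x'\in X$.

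**Theorem 4.** *Consider the pooling model with $m\ge2$ in two versions, with $y$ integer and with $y$ continuous. In each case below there is a first stage on which every loose-cut method has at least the stated expected gap for one of the two versions.*

*(i) For every $V\in(0,4]$, a suitable density with total variation $V$, and every $S$: $(m-7)V/96$.*

*(ii) For independent $\mathcal N(-1/6,\sigma^2)$ components and $1\le S\le\frac14\exp(m/(72\sigma^2))$: $(m-3V)/64$.*

On both versions, exact solutions of the α-approximation have gap at most $V/4$. By Theorems 1 and 2, the LP-relaxation has gap at most $(m+2)V/16$ on every TU model, so (i) is tight up to a factor of about 6 for large $m$.

*Proof.* We take $Tx=xe_1$ with $x\ge0$. If all sampled values of $\xi$ are negative, every basis in Definition 1 has $\lambda^k=0$. Then $\psi^k\equiv0$ in both versions. With the same sample and internal randomness, the method therefore returns the same $x$ for both. We bound the sum of its two gaps from below.

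(i) Use Example 1 with $\xi$ uniform on $[-1/\rho,0]$ and $\rho=V/(2(m+1))$. Then $\rho d\le1$, and all sampled values of $\xi$ are negative with probability 1. Let $X=[0,d]$ and $c=\rho d/3$.

In the continuous version, $F=0$ on $X$, so the gap is $\rho dx/3$. In the integer version, $F(x-d)=\rho(d-x)^2/2$. Comparing $x$ with $2d/3$ and using (7), the gap is at least $\rho(x-2d/3)^2/2-V/8$. The sum is at least

$$\frac\rho2\Big(x-\frac d3\Big)^2+\frac{\rho d^2}6-\frac V8\ \ge\ \frac{m^2V}{48(m+1)}-\frac V8\ \ge\ \frac{(m-7)V}{48}.$$

(ii) Let $X=[0,m/6]$ and $c=1/2$. We have

$$\mathbb P(\xi\ge0)=\mathbb P(\xi\le-m/3)\le\exp(-m/(72\sigma^2))\le\frac1{4S}.$$

So all sampled values of $\xi$ are negative with probability at least $3/4$. On $X$, the slope of $cx+F(x)$ is at least $1/4$, and the slope of $cx+F(x-d)$ is at most $-1/4$. The two gaps are thus at least $x/4$ and $(m/6-x)/4-V/8$. Gaps are non-negative, so the expected sum is at least $\frac34(m/24-V/8)=(m-3V)/32$. ∎

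## 5 The bound for independent components

It remains to prove Lemma 3. For smoothed versions of $\varphi(s)=(\sum_is_i)^+$, it says that the density of $\sum_i\omega_i$ is $O(V/m^{3/2})$. That special case follows from Rogozin [1987] and Ball [1986].

For general $\varphi$, integration by parts and independence would give a bound in terms of Fisher information, which may be infinite. We therefore smooth each density from below, and integrate over the smoothing scale. We use the representation of a density of bounded variation as a mixture of uniform densities, which Bobkov et al. [2014] also use to control Fisher information.

*Proof of Lemma 3.* Let $f_i$ be the density of $\omega_i$. We have $f_i\le\tau_i/2$, $\partial_i^2\varphi\ge0$, and $\int\partial_i^2\varphi\,d\omega_i\le1$. So the diagonal terms sum to at most $V/2$.

For the other terms, take $f_i$ equal to the smaller of its one-sided limits at every point. Each level set $\{f_i>y\}$ is then a union of disjoint open intervals. Counting these intervals and integrating over $y>0$ defines a measure $\mu_i$ on intervals, with

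$$f_i=\int\mathbf 1_I\,d\mu_i(I),\qquad\int|I|\,d\mu_i(I)=1,\qquad\int d\mu_i(I)\le\tau_i/2.\tag{11}$$

The last relation is the coarea formula. For $r>0$, define

$$w_{I,r}(t):=\min\{1,\operatorname{dist}(t,\mathbb R\setminus I)/r\},\qquad f_{i,r}:=\int w_{I,r}\,d\mu_i(I).$$

The function $f_{i,r}$ is Lipschitz and lies between $0$ and $f_i$. It tends to $f_i$ as $r\downarrow0$, and to $0$ as $r\to\infty$. Put

$$a_{i,r}:=\frac{f_{i,r}(\omega_i)}{f_i(\omega_i)},\qquad b_{i,r}:=\frac{f'_{i,r}(\omega_i)}{f_i(\omega_i)}.$$

Then $\mathbb E b_{i,r}=0$. By the Cauchy–Schwarz inequality, $(f'_{i,r})^2\le f_i\int(w'_{I,r})^2d\mu_i(I)$. Since $\int(w'_{I,r})^2dt\le2/r$, (11) gives $\mathbb E b_{i,r}^2\le\tau_i/r$. By independence,

$$\mathbb E\Big|\sum_{j\ne i}b_{j,r}\Big|\le\sqrt{V/r}.\tag{12}$$

Consider

$$A(r):=\sum_{i\ne j}\mathbb E[\partial_i\partial_j\varphi(\omega)\,a_{i,r}\,a_{j,r}].$$

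It tends to the sum of the off-diagonal terms as $r\downarrow0$, and to $0$ as $r\to\infty$. It is locally Lipschitz, because $|\partial_ra_{i,r}|\le1/r$. Differentiating in $r$ and integrating by parts in $\omega_j$ gives, for almost every $r$,

$$A'(r)=-2\sum_i\mathbb E\Big[\partial_ra_{i,r}\,\big(\partial_i\varphi(\omega)-\tfrac12\big)\sum_{j\ne i}b_{j,r}\Big].$$

The middle factor is at most $1/2$ in absolute value, and the other two factors are independent. A direct computation gives $\int|\partial_rw_{I,r}|\,dt=\min\{1,|I|^2/(4r^2)\}$. Hence, by (12),

$$|A'(r)|\le\sqrt{V/r}\,\sum_i\int\min\Big\{1,\frac{|I|^2}{4r^2}\Big\}\,d\mu_i(I).$$

Now

$$\int_0^\infty r^{-1/2}\min\Big\{1,\frac{|I|^2}{4r^2}\Big\}\,dr=\frac83\sqrt{|I|/2},$$

and $\int\sqrt{|I|/2}\,d\mu_i(I)\le\sqrt{\tau_i}/2$ by (11) and the Cauchy–Schwarz inequality. The off-diagonal terms therefore sum to at most

$$\int_0^\infty|A'(r)|\,dr\le\frac43\sqrt V\sum_i\sqrt{\tau_i}\le\frac43\sqrt m\,V.\qquad∎$$

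## 6 Conclusion

Under (A1)–(A4), no guarantee for LBDA(α) that is uniform over first stages can certify an advantage over ignoring integrality. For TU models with large $m$ and small $V$, loose cuts lose a factor of order $m$ against the guarantee for tight cuts, or $\sqrt m$ for independent components. In TU models the loss is easy to avoid: selecting the basis at $\lceil\omega-\alpha\rceil+\alpha-Tx$ instead of $\omega-Tx$ gives a tight cut.

These are worst-case results about first-stage solutions. They are compatible with the good average performance reported for LBDA(α), and they do not concern its accuracy as an estimate of the optimal value. Theorem 1(i) also uses convexity of $X$, so we have not compared the two methods for integer first-stage decisions. For general independent components, the best coefficient of $\sqrt m\,V$ lies between $1/16$ and $1/6$, and its value remains open.
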